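# Proximal Point Method on Weighted Funk Geometries and the Price of Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the proximal point method inside a smooth, bounded, strongly convex constraint set, with step sizes bounded away from zero and infinity. The distance is $p>0$ times the Funk distance plus $q\ge0$ times its reverse. The resulting space is a Finslerian Hadamard manifold, and the iterates may have no accumulation point in it. For $C^1$ objectives and definable data, we prove that they converge in the closed constraint set, with finite Euclidean length. The limit is a Karush–Kuhn–Tucker point for all such objectives and all starting points if and only if $p\ge q$. For convex $C^1$ objectives, the error is $O(1/k)$ when $p>q$. For the symmetric metric $p=q$ on an ellipsoid, it is $O(k^{-4/5})$, and a planar example attains this rate. When $p<q$, the method can fail even for linear objectives. As an application, we bound the effort needed to reach a given accuracy.

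**Keywords** Proximal algorithms · Finslerian manifolds · Funk and Hilbert metrics · Kurdyka-Lojasiewicz inequality · Frank–Wolfe method

## 1 Introduction

### 1.1 The "Effort–Accuracy" Trade-off Near a Constraint

An agent who improves a decision step by step pays for every change, and a change need not cost the same as its reversal. Cruz Neto, Oliveira, Soares and Soubeyran [1], following Attouch and Soubeyran [2], modeled such costs by the distance of a Finslerian Hadamard manifold. They proved that a proximal sequence of a Kurdyka-Lojasiewicz (KL) function converges to a critical point, provided that it has an accumulation point in the manifold. They also proposed non-symmetric metrics as a tool for constrained problems.

Suppose that the manifold is the interior of a feasible set. Then the hypothesis on accumulation points may fail, and for a non-constant linear objective it always fails. The agent drifts toward a boundary that lies at infinite cost. *Does the agent still solve the constrained problem, and does the asymmetry of the costs help or harm?*

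We answer this question for the distances

$$d(x,z)=p\,d_\Omega(x,z)+q\,d_\Omega(z,x),\qquad p>0,\quad q\ge0,$$

where $d_\Omega$ is the Funk distance of a smooth, bounded, strongly convex domain $\Omega$. The weight $p$ penalizes approaching the boundary, and $q$ penalizes leaving it. The symmetric case $p=q$ is the Hilbert metric, and it turns out to be the threshold. For convex $C^1$ objectives and step sizes bounded away from zero and infinity, we obtain the following worst-case orders.

| Weights | Error after $k$ steps | Effort to reach accuracy $\delta$ |
|---|---|---|
| $p>q$ | $1/k$ | $\log(1/\delta)$ |
| $p=q$, $\Omega$ an ellipsoid | $k^{-4/5}$ | $\delta^{-1/8}$ |
| $p<q$ | need not tend to $0$ | may be infinite |

The first row is attained by linear objectives, and the second by an example on the disk.

### 1.2 Proximal Algorithms That Leave the Manifold

On Riemannian Hadamard manifolds, Ferreira and Oliveira [3] proved convergence for geodesically convex functions with a minimizer in the manifold. Bento et al. [4] gave the rate $O(1/k)$ in that setting. Ohta and Zhao [5] studied gradient flows in asymmetric spaces, including Funk spaces. Boundary behavior has mainly been studied for Hessian metrics and Bregman distances; see Alvarez et al. [6] and Chen, Fan and So [7]. Chen, Li and So [8] showed that Bregman methods can linger near non-stationary boundary points. Weighted combinations of a Finslerian metric and its reverse appear in [9]. We know of no earlier analysis of their proximal sequences at the boundary.

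Forward Funk balls are homothetic copies of $\Omega$ [10]. Minimization over such copies underlies the contracting-point methods of Doikov and Nesterov [11] and the Frank–Wolfe method (see also [12]). For $q=0$, our convex rate is essentially their estimate. Bolte et al. [13] showed that Frank–Wolfe iterates may fail to converge, even for smooth convex objectives. Our approach gives their convergence, for definable data and under sufficient decrease, on the domains considered here (Corollary 4.1).

For non-convex $C^1$ objectives and definable data, we prove convergence for all weights, with no condition on accumulation points or multipliers. For analytic data, the rate is polynomial when $p>q$, but it can be logarithmic when $p=q$. Two tools are borrowed: squared slack variables (see [14] for their use with KL inequalities) and the summation argument of Attouch and Bolte [15]. The new ingredient is an estimate of the Lagrange multiplier in terms of the chord along which the method moves (Lemma 2.2).

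Section 2 describes the geometry, and Sect. 3 carries the KL inequality to the boundary. Section 4 proves convergence and rates. Section 5 shows how the method fails when $p<q$. Section 6 treats convex objectives and the effort–accuracy trade-off, and Sect. 7 lists open questions.

## 2 Elements of Funk Geometry

Let $n\ge2$, and let $\psi:\mathbb R^n\to\mathbb R$ be a $C^\infty$ function with negative definite Hessian. We assume that $\Omega=\{\psi>0\}$ is non-empty and bounded. Fix $0<m\le M$ such that $2mI\le-\nabla^2\psi\le2MI$ on $2\overline\Omega-\overline\Omega$, and write $y=\sqrt{\psi(x)}$.

Given $f\in C^1(\overline\Omega)$, we consider the problem

$$\min f(x),\qquad x\in\overline\Omega .$$

A point $x\in\overline\Omega$ is a *Karush–Kuhn–Tucker (KKT) point* iff $\nabla f(x)=\mu\nabla\psi(x)$ for some $\mu\ge0$ with $\mu\psi(x)=0$.

The *Funk metric* is $F_\Omega(x,w)=\inf\{t>0:x+w/t\in\Omega\}$. It is a forward complete Finslerian metric for which segments are shortest paths, and its distance is

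$$d_\Omega(x,z)=-\log\big(1-F_\Omega(x,z-x)\big)=\log\big(1+F_\Omega(z,z-x)\big);\tag{1}$$

see [10, 16]. For $p>0$ and $q\ge0$, put $F(x,w)=pF_\Omega(x,w)+qF_\Omega(x,-w)$.

**Proposition 2.1** *The pair $(\Omega,F)$ is a Finslerian Hadamard manifold with distance $d(x,z)=p\,d_\Omega(x,z)+q\,d_\Omega(z,x)$.*

*Proof* A sum of Minkowski norms is a Minkowski norm. Segments minimize both parts of the length, which gives the distance, and $d\ge p\,d_\Omega$ gives forward completeness.

Let primes denote derivatives along $t\mapsto(x+tw,w)$. When geodesics are straight lines, the flag curvature is $K=(P^2-P')/F^2$, with $P=F'/(2F)$ [17]. The functions $a=F_\Omega(x,w)$ and $b=F_\Omega(x,-w)$ satisfy $a'=a^2$ and $b'=-b^2$. Hence

$$4F^4K=-p^2a^4-q^2b^4-6pq\,a^2b^2-4pq\,ab(a^2+b^2)<0.\qquad\square$$

For $x\in\Omega$ and a unit vector $\nu$, let $s_+=x+A\nu$ and $s_-=x-B\nu$ be the endpoints of the chord through $x$, where $A,B>0$. Set

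$$L=A+B,\qquad a=1/A,\qquad b=1/B,$$

so that $F(x,\nu)=pa+qb$. The letters $c,C$ denote positive constants that depend only on $\psi,f,p,q$ and the step size bounds of Sect. 4. In statements about rates, and in their proofs, they may also depend on the sequence.

**Lemma 2.1** *On $[-B,A]$ we have $\psi(x+t\nu)=(A-t)(B+t)Q(t)$, where $m\le Q\le M$ and $|Q'|\le C$. In particular, for some constant $C_1$,*

$$ab=\frac{Q(0)}{y^2},\qquad\left|\frac{\langle\nabla\psi(x),\nu\rangle}{y^2}-(b-a)\right|\le C_1.\tag{2}$$

*Proof* The number $-Q(t)$ is the second divided difference of $\chi(t)=\psi(x+t\nu)$ at $-B,t,A$. By the Hermite–Genocchi formula, it is an average of $\chi''/2$, and $Q'$ is bounded in terms of $\chi'''$. To get (2), evaluate $\chi$ and $\chi'/\chi$ at $0$. □

### 2.1 Steepest Directions

**Definition 2.1** A unit vector $\nu$ is a *steepest direction* of $f$ at $x\in\Omega$, with *slope* $G\ge0$, iff

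$$\nabla f(x)=G\left[p\,\frac{\nabla\psi(s_+)}{\langle\nabla\psi(s_+),x-s_+\rangle}-q\,\frac{\nabla\psi(s_-)}{\langle\nabla\psi(s_-),x-s_-\rangle}\right].\tag{3}$$

The bracket is minus the gradient of $F(x,\cdot)$ at $\nu$. Therefore

$$-\langle\nabla f(x),w\rangle\le G\,F(x,w)\quad\text{for all }w,\text{ with equality for }w=\nu.\tag{4}$$

**Lemma 2.2** *Let $\nu$ be a steepest direction at $x$ with slope $G$. Put $R=G/L$ and $\mu=R(pa-qb)/Q(0)$. Then*

$$|\nabla f(x)-\mu\nabla\psi(x)|\le CR,\qquad(p+q)R\le-\langle\nabla f(x),\nu\rangle,\qquad R+|\mu|\le C.\tag{5}$$

*Proof* By Lemma 2.1, the denominators in (3) are $ALQ(A)$ and $BLQ(-B)$. Thus

$$\nabla f(x)=R\,[\,pa\,V(A)-qb\,V(-B)\,],\qquad V(t)=\frac{\nabla\psi(x+t\nu)}{Q(t)}.$$

The map $V$ is $C$-Lipschitz, and $aA=bB=1$. Replacing both values of $V$ by $V(0)$ gives the first inequality.

By (4), $-\langle\nabla f(x),\nu\rangle=RL(pa+qb)\ge(p+q)R$. In particular, $R\le C$. Near $\partial\Omega$ we have $|\nabla\psi|\ge c$, so the first inequality bounds $\mu$. Elsewhere $a$ and $b$ are bounded, and so is $\mu$. □

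## 3 Kurdyka-Lojasiewicz Inequality up to the Boundary

The set $X=\{(x,y)\in\overline\Omega\times\mathbb R:\psi(x)=y^2\}$ is a smooth compact hypersurface without boundary. The gradient of $(x,y)\mapsto f(x)$ on $X$ has norm

$$S(x)=\min_{\mu\in\mathbb R}\Big(|\nabla f(x)-\mu\nabla\psi(x)|^2+4\mu^2\psi(x)\Big)^{1/2}.$$

We say that the *data are definable* iff the restrictions of $f$ and $\psi$ to $\overline\Omega$ are definable in a common o-minimal structure. This holds, for instance, if both are analytic near $\overline\Omega$.

**Theorem 3.1** *Assume that the data are definable, and let $f^*\in\mathbb R$. There exist $\eta>0$ and a continuous, concave, definable function $\varphi:[0,\eta[\,\to\mathbb R_+$, of class $C^1$ on $]0,\eta[$, with $\varphi(0)=0$ and $\varphi'>0$, such that*

$$\varphi'(f(x)-f^*)\,S(x)\ge1\quad\text{whenever }0<f(x)-f^*<\eta .$$

*Moreover, $\varphi'(s/2)\le2\varphi'(s)$ for small $s$. For analytic data, one can take $\varphi(s)=Cs^{1-\theta}$ with $\theta\in[\frac12,1[$.*

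*Proof* This is the KL inequality [18, 19], with concave $\varphi$ as in [20, Theorem 4.1], for $f$ plus the indicator function of $X$. It is uniform because $X$ is compact. The analytic case is Lojasiewicz's inequality on $X$. Finally, $s\varphi'(s)$ is definable, positive and at most $\varphi(s)$, so it is non-decreasing near $0$. □

The next lemma relates this inequality to the metric $F$.

**Lemma 3.1** *If $\nu$ is a steepest direction at $x$ with slope $G$, then*

$$S(x)\le-C\langle\nabla f(x),\nu\rangle\qquad\text{and}\qquad y\,S(x)\le CG.$$

*Proof* By Lemma 2.2, $S\le CR+CR(pa+qb)y$. By (2), $y\le CL$. Since $-\langle\nabla f,\nu\rangle=RL(pa+qb)\ge(p+q)R$, the first inequality follows. For the second, note that $Ry\le CG$ and $R(a+b)y^2=G\,ab\,y^2\le MG$. □

## 4 Proximal Point Algorithm

Fix $0<t_1\le\lambda_k\le t_2$ and $x_0\in\Omega$. As in [1], we study the iteration

$$x_{k+1}\in\arg\min_{z\in\Omega}\Big\{f(z)+\frac1{2\lambda_k}d^2(x_k,z)\Big\}.\tag{6}$$

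Minimizers exist because $d(x_k,z)\to\infty$ as $z\to\partial\Omega$, and any of them may be chosen. We write

$$d_k=d(x_k,x_{k+1}),\qquad y_k=\sqrt{\psi(x_k)},\qquad f^*=\lim_kf(x_k),\qquad\varepsilon_k=f(x_k)-f^*.$$

When we discuss the step from $x_k$, we put $x=x_{k+1}$ and $x_{k+1}-x_k=h\nu$, with $h\ge0$ and $|\nu|=1$. The symbols $y,L,a,b,R,\mu$ then refer to $(x,\nu)$.

**Proposition 4.1** *The following statements hold.*

(i) *$\varepsilon_k-\varepsilon_{k+1}\ge d_k^2/(2\lambda_k)$. Hence $d_k\le C$ and $\sum d_k^2<\infty$.*

(ii) *The vector $\nu$ is a steepest direction at $x$, with slope $G=d_k/\lambda_k$.*

(iii) *$c\,d_k\le hF(x,\nu)\le Cd_k$, and $-h\langle\nabla f(x),\nu\rangle\le C(\varepsilon_k-\varepsilon_{k+1})$.*

(iv) *If $q>0$, then $e^{-d_k/p}\le y_{k+1}^2/y_k^2\le e^{d_k/q}$ and $h\le Cd_k\min\{y_k,y_{k+1}\}$.*

*Proof* For (i), take $z=x_k$ in (6).

If $h=0$, then $\nabla f(x)=0$ and everything else is trivial. Otherwise, use the first formula in (1) for $d_\Omega(x_k,\cdot)$ and the second for $d_\Omega(\cdot,x_k)$. Differentiation shows that the gradient of $d(x_k,\cdot)$ at $x$ is minus the bracket in (3). So (ii) is the optimality condition of (6).

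By (1),

$$d_k=p\log(1+ah)-q\log(1-bh).\tag{7}$$

Since $d_k$ is bounded, it is comparable to $h(pa+qb)$. The rest of (iii) follows from (4) and (i).

Concavity of $\psi$ on the chord gives $y_k^2\ge(1-bh)y^2$ and $y^2\ge y_k^2/(1+ah)$. Also, $a+b\ge c/y$ by (2). Together with (7) and (iii), this proves (iv). □

**Remark 4.1** If $q=0$, then $x_{k+1}=x_k+(1-e^{-d_k/p})(s_+-x_k)$, and $s_+$ minimizes $\langle\nabla f(x_{k+1}),\cdot\rangle$ on $\overline\Omega$. Thus (6) is an implicit Frank–Wolfe method.

### 4.1 Convergence

**Theorem 4.1** *Assume that the data are definable. For all $p>0$ and $q\ge0$, we have $\sum_k|x_{k+1}-x_k|<\infty$. Hence $\{x_k\}$ converges to a point of $\overline\Omega$.*

*Proof* If some $\varepsilon_k$ vanishes, then the sequence is eventually constant. Otherwise, let $k$ be large. Lemma 3.1 and Proposition 4.1(iii) give $hS(x)\le C(\varepsilon_k-\varepsilon_{k+1})$.

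If $\varepsilon_{k+1}\ge\varepsilon_k/2$, then Theorem 3.1 yields

$$h\le C\varphi'(\varepsilon_{k+1})(\varepsilon_k-\varepsilon_{k+1})\le2C\varphi'(\varepsilon_k)(\varepsilon_k-\varepsilon_{k+1})\le2C\big(\varphi(\varepsilon_k)-\varphi(\varepsilon_{k+1})\big).$$

If $\varepsilon_{k+1}<\varepsilon_k/2$, we use $F(x,\nu)\ge p/\operatorname{diam}\Omega$ to get

$$h\le Cd_k\le C\sqrt{\varepsilon_k}\le C\big(\sqrt{\varepsilon_k}-\sqrt{\varepsilon_{k+1}}\big).$$

Summing, we obtain

$$\sum_{i\ge k}|x_{i+1}-x_i|\le C\big(\varphi(\varepsilon_k)+\sqrt{\varepsilon_k}\big).\qquad\square\tag{8}$$

**Corollary 4.1** *Assume that the data are definable. Consider the Frank–Wolfe iteration $z_{k+1}=z_k+\gamma_k(s_k-z_k)$, where $z_0\in\overline\Omega$, $\gamma_k\in[0,1]$, and $s_k$ minimizes $\langle\nabla f(z_k),\cdot\rangle$ on $\overline\Omega$. Stop if $g_k=\langle\nabla f(z_k),z_k-s_k\rangle$ vanishes. If $f(z_k)-f(z_{k+1})\ge\sigma\gamma_kg_k$ for a fixed $\sigma>0$, then $\{z_k\}$ has finite length and converges.*

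*Proof* For $z_k\in\Omega$, the direction of $s_k-z_k$ is steepest for $(p,q)=(1,0)$. So Lemma 3.1 gives $|s_k-z_k|S(z_k)\le Cg_k$. This extends to $z_k\in\partial\Omega$ by continuity, since the minimizer $s_k$ depends continuously on a non-zero gradient. Therefore $|z_{k+1}-z_k|S(z_k)\le C(f(z_k)-f(z_{k+1}))$. Theorem 3.1 and the concavity of $\varphi$ make the steps summable. □

We now identify the limit when $p\ge q$. This does not need definability.

**Theorem 4.2** *If $p\ge q$, then some accumulation point of $\{x_k\}$ in $\overline\Omega$ is a KKT point. In particular, for definable data the sequence converges to a KKT point, and for convex $f$ we have $f^*=\min f$.*

*Proof* Since $G\to0$, inequality (4) shows that accumulation points in $\Omega$ are critical. Suppose that no accumulation point is a KKT point. Then $y_k\to0$, and for large $k$,

$$\operatorname{dist}\big(\nabla f(x),\mathbb R_+\nabla\psi(x)\big)\ge c_0>0.\tag{9}$$

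We use two inequalities. The first is $b-a\ge(qb-pa)/p$, which holds because $p\ge q$. The second follows from concavity and (2):

$$y_k^2\le y^2-h\langle\nabla\psi(x),\nu\rangle\le y^2\big(1+h(a-b+C_1)\big).\tag{10}$$

If $pa-qb\le-pC_1$, they give $y_k\le y_{k+1}$.

Otherwise $\mu\ge-CR$, so (5) and (9) give $R\ge c$. Since $\mu\le C$, we get $pa-qb\le C$, and (10) yields $y_k^2\le y_{k+1}^2(1+Ch)$. Moreover, (5) and Proposition 4.1(iii) give $h\le ChR\le C(\varepsilon_k-\varepsilon_{k+1})$.

In both cases, $\log y_{k+1}\ge\log y_k-C(\varepsilon_k-\varepsilon_{k+1})$. Thus $y_k$ is bounded away from zero, a contradiction. □

### 4.2 Rate of Convergence

We first record a standard fact on recurrences.

**Lemma 4.1** *Let $s>1$ and $\alpha_k>0$.*

(i) *If $\alpha_k-\alpha_{k+1}\ge c_k\alpha_{k+1}^s$, with $c_k\ge0$ bounded, then $\alpha_k^{1-s}\ge c\sum_{i<k}c_i$.*

(ii) *If $\alpha_k-\alpha_{k+1}\le C\alpha_{k+1}^s$, then $\alpha_k^{1-s}=O(k)$.*

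*Proof* Let $D_k=\alpha_{k+1}^{1-s}-\alpha_k^{1-s}$. In (i), we have $D_k\ge(s-1)2^{-s}c_k$ if $\alpha_{k+1}\ge\alpha_k/2$, and $D_k\ge(2^{s-1}-1)\alpha_0^{1-s}$ otherwise. In (ii), $D_k\le(s-1)C$. □

The next lemma explains the advantage of $p>q$: the iterates do not come much closer to the boundary than their lack of optimality warrants.

**Lemma 4.2** *Let $p>q$. Let $\Lambda$ be a Lipschitz function on $X$, and write $\Lambda(x)$ for $\Lambda(x,\sqrt{\psi(x)})$. Suppose that for every $C_0>0$ there is $C_0'$ such that $\Lambda(x)\le C_0'y$ whenever*

$$|\nabla f(x)-\mu\nabla\psi(x)|\le C_0\,\mu\,y\quad\text{for some }\mu\in\,]0,C_0].\tag{11}$$

*Then there is $K$ such that $\Lambda(x_k)\le Ky_k$ for all $k$.*

*Proof* Choose $\varrho>1$ with $p>q\varrho$, and a small $\bar y>0$. We argue by induction on $k$, with $K$ large. Steps with $h=0$ can be ignored. If $y\ge\bar y$, the bound holds at $x$ because $\Lambda$ is bounded. So let $y<\bar y$.

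If $b\le\varrho a$, then (2) gives $pa-qb\ge(p-q\varrho)a\ge c/y$. Hence $\mu>0$ and $R\le C\mu y$. By (5), condition (11) holds with a fixed $C_0$, and the bound follows.

If $b>\varrho a$, then $b-a\ge c/y$. For small $\bar y$, inequality (10) gives $y_k^2\le y^2-cyh$, and so $y_{k+1}-y_k\ge ch/2$. Therefore

$$\Lambda(x_{k+1})-\Lambda(x_k)\le\operatorname{Lip}(\Lambda)\,(h+y_{k+1}-y_k)\le K(y_{k+1}-y_k).\qquad\square$$

**Theorem 4.3** *Let $\nabla f$ be Lipschitz, and let $x_k\to x^*\in\partial\Omega$. Assume that $S\ge c(f-f^*)^\theta$ near $x^*$ wherever $f>f^*$, with $\theta\in[\frac12,1[$. Then $|x_k-x^*|=O(\varepsilon_k^{1-\theta})$, and the following hold.*

(i) *If $p>q$, then $\varepsilon_k=O(k^{-1/(4\theta-1)})$.*

(ii) *If $p=q$ and $\theta>\frac12$, then $\varepsilon_k=O((\log k)^{-1/(2\theta-1)})$.*

*Proof* The first claim is (8), whose proof uses only the assumed inequality. By Proposition 4.1 and Lemma 3.1,

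$$\varepsilon_k-\varepsilon_{k+1}\ge cG^2\ge c\,y_{k+1}^2S(x_{k+1})^2.\tag{12}$$

(i) The function $S$ is Lipschitz on $X$, and (11) implies $S\le Cy$. By Lemma 4.2, $y_k\ge cS(x_k)$. So $\varepsilon_k-\varepsilon_{k+1}\ge c\,\varepsilon_{k+1}^{4\theta}$ for large $k$, and Lemma 4.1(i) applies.

(ii) Proposition 4.1(iii) gives $h\le CRL/(a+b)=CR/(ab)\le CRy^2$. Since $p=q$, we have $R|a-b|\le C|\mu|\le C$. Now (10) yields $y_k^2-y_{k+1}^2\le Cy_{k+1}^4$, so $y_k^2\ge c/(k+1)$ by Lemma 4.1(ii). Insert this in (12) and apply Lemma 4.1(i). □

For the examples, let $\psi=1-|x|^2$ and $p=q=\frac12$. Then $F$ is the Klein metric of hyperbolic space, with Riemannian gradient $\operatorname{grad}f=\psi\,(I-xx^T)\nabla f$. If $\nabla f(x)\ne0$, Proposition 4.1 gives

$$x_k=x+\tau(I-xx^T)\nabla f(x),\qquad y_k^2=y^2\big(1-2\tau\langle x,\nabla f(x)\rangle\big)-h^2,\tag{13}$$

where $cy^2\le\tau\le Cy^2$.

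**Example 4.1** (The logarithmic rate is attained) On the unit disk, let $f=\psi+\xi^{2j}$, where $\xi$ is the second coordinate and $j\ge2$. Start with $f(x_0)$ small and $\xi_0\ne0$. Then $y$ and $\xi$ remain small. By Theorems 4.1 and 4.2, the limit is $(\pm1,0)$, where $f^*=0$ and $\theta=1-1/(2j)$.

In (13) we have $\langle x,\nabla f\rangle\le-1$ and $h^2\le\tau y^2$. Hence $y_k^2\ge y^2+cy^4$, and $y_k^2=O(1/k)$. The second coordinate of (13) reads

$$\xi_k=\xi\big(1-2\tau y^2+2j\tau\xi^{2j-2}(1-\xi^2)\big).$$

Thus $0<|\xi_k|\le|\xi|(1+Cy^2\xi^{2j-2})$. Bernoulli's inequality gives $\xi_{k+1}^{2-2j}\le\xi_k^{2-2j}+Cy_{k+1}^2$, so $\xi_k^{2-2j}=O(\log k)$. Therefore

$$\varepsilon_k\ge c(\log k)^{-j/(j-1)},$$

which matches Theorem 4.3(ii). For any weights $p>q$, a sequence with the same limit satisfies $\varepsilon_k=O(k^{-j/(3j-2)})$.

## 5 Spurious Limits on the Boundary

When leaving the boundary costs more than approaching it, motion along the boundary pulls the agent onto it.

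**Theorem 5.1** *Let $p<q$, and let $\bar x\in\partial\Omega$ satisfy $\nabla f(\bar x)\notin\mathbb R\nabla\psi(\bar x)$. If $x_0\in\Omega$ is close enough to $\bar x$, then every sequence (6) converges to a point $x^*\in\partial\Omega$ that is not a KKT point. Moreover,*

$$\sum_k|x_{k+1}-x_k|\le C\sqrt{\psi(x_0)},$$

*where $C$ may depend on $\bar x$ but not on $x_0$.*

*Proof* Let $U$ be the intersection of $\overline\Omega$ with a small closed ball centered at $\bar x$, on which $\operatorname{dist}(\nabla f,\mathbb R\nabla\psi)\ge c_0>0$. Suppose that $x=x_{k+1}\in U$. By (5), $R\ge c$, and therefore $|pa-qb|\le C$.

Shrinking $U$, we may assume that $y$ is as small as we wish. Then (2) shows that $a$ and $b$ are both comparable to $1/y$, and

$$b-a=-(1-p/q)\,a+O(1)\le-c/y .$$

Hence $\langle\nabla\psi(x),\nu\rangle\le-cy$. Also $d_k=\lambda_kRL\le Cy$, so $h\le Cy^2$ by Proposition 4.1(iv). Taylor's formula gives

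$$y_k^2\ge y^2+cyh-Mh^2\ge y^2+cyh/2 .$$

Since $h\le y$, we conclude that

$$y_k-y_{k+1}\ge c\,|x_{k+1}-x_k|\qquad\text{whenever }x_{k+1}\in U.\tag{14}$$

If $x_1,\dots,x_k\in U$, then (14) gives $|x_k-x_0|\le Cy_0$ and $y_k\le y_0$. Proposition 4.1(iv) then gives $|x_{k+1}-x_0|\le Cy_0$. For $x_0$ close to $\bar x$, it follows by induction that the whole sequence stays in $U$.

Summing (14) proves the length bound. The set $U$ contains no KKT point, and a limit in $\Omega$ would be critical. So the limit lies in $U\cap\partial\Omega$. □

For a non-constant linear $f$, the theorem applies at every boundary point except the minimizer and the maximizer. Hence the condition $p\ge q$ in Theorem 4.2 is necessary, on every domain $\Omega$.

## 6 The Speed of Decision Making

In this section, $f$ is convex in the usual affine sense, and $z\in\overline\Omega$ is a minimizer. Definability is not assumed. For $p\ge q$, Theorem 4.2 gives $\varepsilon_k=f(x_k)-\min f$.

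### 6.1 Non-symmetric Costs

**Theorem 6.1** *If $p>q$, then*

$$\varepsilon_k=O(1/k)\qquad\text{and}\qquad\varepsilon_k\le\varepsilon_0\exp\Big(-c\sum_{i<k}d_i\Big).$$

*If $f$ is linear and non-constant, then also $\varepsilon_k\ge c/(k+1)$ and $\varepsilon_k\ge\varepsilon_0\exp(-p^{-1}\sum_{i<k}d_i)$.*

*Proof* Let $\Lambda(x)=(\psi(z)+|x-z|^2)^{1/2}$. Since $\langle\nabla f(x),z-x\rangle\le0$, condition (11) implies $\langle\nabla\psi(x),z-x\rangle\le C_0y|z-x|$. Strong concavity then gives

$$\psi(z)+m|z-x|^2\le y^2+C_0y|z-x|,$$

so $\Lambda(x)\le Cy$. By Lemma 4.2, $\Lambda(x_k)\le Ky_k$ for all $k$.

For $x=x_{k+1}$ we have $\langle\nabla\psi(x),z-x\rangle\le\psi(z)+M|z-x|^2$. Hence, for $0\le t\le1$,

$$\psi(x+t(x-z))\ge y^2-Ct\Lambda(x)^2\ge y^2(1-CK^2t).$$

This shows that $F_\Omega(x,x-z)\le C$. As $F_\Omega(x,z-x)\le1$, convexity and (4) yield

$$\varepsilon_{k+1}\le-\langle\nabla f(x),z-x\rangle\le CG\le Cd_k .$$

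By Proposition 4.1(i), $\varepsilon_k-\varepsilon_{k+1}$ is at least $c\,\varepsilon_{k+1}^2$ and at least $c\,d_k\varepsilon_{k+1}$. The upper bounds follow from Lemma 4.1(i) and the boundedness of $d_k$.

For linear $f$, the inequality $f(s_+)\ge\min f$ gives $-\langle\nabla f,\nu\rangle\le a\,\varepsilon_{k+1}$. So $G\le\varepsilon_{k+1}/p$, and

$$\varepsilon_k-\varepsilon_{k+1}=GhF(x,\nu)\le C\varepsilon_{k+1}^2 .$$

Also $\varepsilon_k\le(1+ah)\varepsilon_{k+1}\le e^{d_k/p}\varepsilon_{k+1}$ by (7). These two inequalities give the lower bounds. □

### 6.2 Symmetric Costs

**Theorem 6.2** *Let $\Omega$ be an ellipsoid and $p=q$. Then $\varepsilon_k=O(k^{-4/5})$. On the disk, there are a convex semialgebraic $f\in C^1(\overline\Omega)$ and a starting point such that every sequence (6) satisfies $\varepsilon_k\ge ck^{-4/5}$ and $d_k\ge ck^{-9/10}$ for $k\ge1$.*

*Proof* After an affine change of variables and a rescaling of $\lambda_k$, we may take $\psi=1-|x|^2$ and $p=q=\frac12$.

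*Upper bound.* We may assume that all $\varepsilon_k$ are positive. Define

$$\ell(x)=2(1-\langle x,z\rangle)=\psi(x)+\psi(z)+|x-z|^2,\qquad r^2=\ell/\psi\ge1,\qquad W=\log(\ell/y).$$

The functions $\ell/y$ and $1/y$ are positive and linear in the hyperboloid model. Along a unit speed geodesic, each of them has the form $\alpha e^t+\beta e^{-t}$ with $\alpha,\beta\ge0$. So the logarithm of their product, $\log r^2=2W-\log\ell$, is geodesically convex. The formula for the Klein gradient gives

$$\operatorname{grad}W=\frac2{r^2}(x-z),\qquad F(x,\operatorname{grad}\log\ell)^2=\frac{4\psi\,(|z|^2-\langle x,z\rangle^2)}{\ell^2}\le\frac4{r^2}.$$

Consider a step, with $r=r(x_{k+1})$ and $r_k=r(x_k)$. Let $-\sigma$ be the derivative of $W$ at $x$ along the unit vector $-\operatorname{grad}f/G$. Convexity of $f$ gives

$$\sigma=\frac{2\langle\nabla f(x),x-z\rangle}{r^2G}\ge\frac{2\varepsilon_{k+1}}{r^2G}>0.\tag{15}$$

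Geodesic convexity of $\log r^2$ gives

$$\log\frac{r^2}{r_k^2}\le Y:=2d_k\Big(\frac1r-\sigma\Big)=\frac{2d_k}{r^2\sigma}\;r\sigma(1-r\sigma)\le\frac{d_kG}{4\varepsilon_{k+1}}.\tag{16}$$

By (7), $hF(x,\nu)\ge d_k-d_k^2$. Thus convexity of $f$ yields $\varepsilon_k\ge\varepsilon_{k+1}+Gd_k(1-d_k)$. If $Y>0$ and $d_k\le\frac12$, then (16) and $Y\le2d_k$ imply

$$\log(\varepsilon_k/\varepsilon_{k+1})\ge\log\big(1+4Y(1-d_k)\big)\ge4Y-40d_k^2 .$$

Whatever the sign of $Y$, the numbers $Z_k=r_k^2\varepsilon_k^{1/4}$ therefore satisfy $Z_{k+1}\le Z_k\exp(10d_k^2)$ for large $k$. Since $\sum d_k^2<\infty$, they are bounded and $\sum|Z_{k+1}-Z_k|<\infty$.

We now count two kinds of steps among the first $N$.

- If $r\sigma\le2$, then (15) gives $G\ge\varepsilon_{k+1}/r$. So $\varepsilon_k-\varepsilon_{k+1}\ge c\,\varepsilon_{k+1}^2/r^2\ge c\,\varepsilon_{k+1}^{9/4}$. By Lemma 4.1(i), there are at most $C\varepsilon_N^{-5/4}$ such steps.
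- If $r\sigma>2$, then $Y\le-d_k\sigma$. By (15) and (16), $r_k^2-r^2\ge r^2d_k\sigma\ge2\lambda_k\varepsilon_{k+1}$. So $Z_k-Z_{k+1}\ge2t_1\varepsilon_{k+1}^{5/4}$, and again there are at most $C\varepsilon_N^{-5/4}$ such steps.

Hence $N\le C\varepsilon_N^{-5/4}$.

*Lower bound.* Write $x=(u,w-1)$, so that $\psi=2w-w^2-u^2$. Let

$$f(x)=\max_{\zeta\ge0}\Big(3\zeta^2w-2\zeta^3u-\tfrac65\zeta^5\Big).$$

This function is convex, semialgebraic and non-negative, and it vanishes at $u=w=0$. On the closed disk the maximizer $\zeta$ is unique. It is zero at $u=w=0$, and elsewhere it is the positive root of $\zeta u+\zeta^3=w$. Hence $f\in C^1(\overline\Omega)$, with

$$\nabla f=(-2\zeta^3,3\zeta^2),\qquad f=\zeta^3u+\tfrac95\zeta^5 .$$

Let $\mathcal R$ be the region where $u>0$ is small, $w<1$, and $\frac14\le\psi/u^3\le4$. There $w=u^2/2+O(u^3)$ and $\zeta=u/2+O(u^2)$. So $f$ is comparable to $u^4$, and

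$$\langle x,\nabla f\rangle=-\tfrac34u^2+O(u^3),\qquad(I-xx^T)\nabla f=\big(\tfrac12u^3,0\big)+O(u^4).$$

If $x=x_{k+1}\in\mathcal R$, then (13) gives

$$u_k=u\big(1+\tfrac12\tau u^2+O(\tau u^3)\big),\qquad y_k^2=y^2\big(1+\tfrac32\tau u^2+O(\tau u^3)\big).$$

Consequently,

$$\Big|\log\frac{y_k^2}{u_k^3}-\log\frac{y^2}{u^3}\Big|\le C(u_k-u),\qquad cu^6\le u_k-u\le Cu^6.\tag{17}$$

Start in $\mathcal R$ with $y_0^2=u_0^3$ and $u_0$ small. Suppose that $x_0,\dots,x_k\in\mathcal R$ and $\frac12\le y_k^2/u_k^3\le2$. Then $d_k^2\le2t_2f(x_k)\le Cu_k^4$, so Proposition 4.1(iv) places $x_{k+1}$ in $\mathcal R$. Summing (17) gives $|\log(y_{k+1}^2/u_{k+1}^3)|\le Cu_0\le\log2$.

By induction, (17) holds for all $k$. Lemma 4.1 shows that $u_k$ is comparable to $k^{-1/5}$, and so $\varepsilon_k$ is comparable to $k^{-4/5}$. Finally, $d_k\ge ch/y\ge cu^{9/2}\ge ck^{-9/10}$. □

### 6.3 Effort Needed for a Given Accuracy

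Let $N(\delta)$ be the first index with $f(x_k)-\min f\le\delta$, and let $E(\delta)=\sum_{k<N(\delta)}d_k$. In the model of [1], $E(\delta)$ is the total cost of change. At a constant speed of decision making, it is also proportional to the time spent.

**Corollary 6.1** *Let $f\in C^1(\overline\Omega)$ be convex, and let $\delta\to0$.*

(i) *If $p>q$, then $E(\delta)=O(\log(1/\delta))$. Non-constant linear objectives attain this order.*

(ii) *If $p=q$ and $\Omega$ is an ellipsoid, then $E(\delta)=O(\delta^{-1/8})$. The example of Theorem 6.2 attains this order.*

(iii) *If $p<q$ and $f$ is linear and non-constant, then $E(\delta)=\infty$ for small $\delta$, for every starting point in a non-empty open set.*

*Proof* Item (i) follows from Theorem 6.1 and the boundedness of $d_k$.

For (ii), at most $C2^{5i/4}$ indices satisfy $2^{-i-1}<\varepsilon_k\le2^{-i}$. Over these indices, $\sum d_k^2\le2t_2\,2^{-i}$. By the Cauchy–Schwarz inequality, they contribute at most $C2^{i/8}$ to the effort. Summing over $i$ gives the upper bound. In the example, $E(\delta)\ge cN(\delta)^{1/10}\ge c\,\delta^{-1/8}$.

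For (iii), Theorem 5.1 gives a non-optimal limit on $\partial\Omega$. So $N(\delta)=\infty$ for small $\delta$, and $\sum d_k=\infty$ by forward completeness. □

## 7 Conclusions

We have followed the Finslerian proximal point method to the boundary of a smooth, strongly convex constraint set. For definable data, the iterates converge for all weights. The sign of $p-q$ decides whether the limit is always a KKT point and how fast it is reached. In this family, asymmetry helps when approaching the constraint costs more than leaving it, and the opposite asymmetry can make the method fail.

Two questions remain open. We proved the exponent $4/5$ only for ellipsoids, and we do not know whether it is the worst-case exponent for every smooth, strongly convex Hilbert geometry. We also do not know whether Theorem 4.1 extends to definable bodies that are only strictly convex.
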